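# Which Preference Axioms Can Be Built Into a Neural Comparator?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Pairwise rankers learn a comparator that is expected to obey axioms such as symmetry and transitivity. Weight sharing builds symmetry into a network while at most doubling its size. In this paper, we determine which other axioms can be built in at polynomial cost, allowing every efficiently evaluable architecture. We prove a dichotomy for all finite systems of forbidden patterns, governed by a decidable combinatorial criterion. On one side, a comparator that consults a few reference objects guarantees the axioms and reproduces exactly every small comparator that obeys them. On the other side, assuming injective one-way functions, such an architecture exists if and only if coNP ⊆ NP/poly. For strict preferences, every nontrivial axiom falls on the second side, and we compute its exact cost in accuracy. In particular, under the same assumption and unless the polynomial hierarchy collapses, every architecture that guarantees transitivity performs arbitrarily close to chance on some task that a transitive network with one hidden layer solves perfectly.**

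***Index Terms*— Computational complexity, learning to rank, neural networks, preference learning, transitivity.**

## I. Introduction

Many predictors answer questions about pairs of objects: which of two documents is better, whether two records describe the same person, or how far apart two items are. The answers on different pairs should be consistent with each other. A designer can hope that training produces this consistency, or can choose an architecture that guarantees it for all values of the weights.

The comparative neural network (CmpNN) of Rigutini, Papini, Maggini, and Scarselli [1] uses both strategies. Its weight-sharing scheme guarantees that exchanging the inputs exchanges the outputs. Their approximation theorem shows that this guarantee costs a factor of two in the number of hidden neurons. Transitivity is left to training. The authors remark that it is difficult to embed in the architecture, and they measure instead how often it holds.

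Transitivity alone is easy to guarantee, for example by comparing two scores. On a finite domain, a large enough scoring network even represents every transitive comparator. The real question is therefore about size. Is there an architecture that is always transitive and is almost as compact as an unconstrained network on every transitive target? More generally, which axioms behave like symmetry?

In this paper, we answer both questions for objects with $d$ binary features.

1) We classify all finite systems of axioms that forbid patterns of pairwise answers (Theorem 1). The criterion is the presence of a configuration that we call a *Borromean sunflower*. If there is none, the axioms can be built in with $O(d)$ calls to an unconstrained comparator. If there is one, no architecture of polynomial size can guarantee them without a constant loss of accuracy.

2) For strict preferences, we find the best accuracy compatible with any given axioms (Theorem 2). It is exactly $1-1/(2r)$, where $r$ is a coloring number of the axioms. For transitivity, it is $1/2$. The hard targets are transitive CmpNNs with one hidden layer.

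The positive results are unconditional. The negative ones assume that injective one-way functions exist and that coNP ⊄ NP/poly. The latter holds unless the polynomial hierarchy collapses [2], and we show that it is necessary.

Section II discusses earlier work, and Section III states the dichotomy. Its positive side is proved in Section IV. Section V proves the negative side and treats strict preferences. Section VI concludes the paper.

## II. Related Works

Neural rankers that guarantee transitivity, such as RankNet [3] and DirectRanker [4], in effect score each object separately. The alternative is to learn an unconstrained comparator and resolve its cycles within each list [1], [5], [6].

Lower bounds are known for particular constrained architectures, including networks with nonnegative weights and input-convex networks [7]–[9]. Constructing networks that can be verified by interval arithmetic is also known to be hard [10]. Our bounds apply to every architecture, even when unlimited time is available to choose its parameters.

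The closest combinatorial work is that of Austin and Tao [11], who repair violations of hereditary properties by comparing objects with a sample of reference points. Their repair may change a small fraction of all pairs. We require either exact representation or accuracy under any efficiently samplable distribution of pairs, which may be concentrated on documents returned for the same query. The resulting classifications differ. For example, triangle-freeness is repairable in their sense, but it lies on our negative side. In complexity theory, the existence of complete equivalence relations has been related to collapses of complexity classes [12], [13]. The easy implication in Theorem 1(b) is of this kind.

Several tools are borrowed. Our templates are the matrix partitions of [14] and the types of [15]. The greedy choice of reference objects extends an argument of Ko [16]. The negative side uses Blum's zero-knowledge protocol [17], together with the idea of dividing a proof into views of which only a few are seen [18]. Running a simulator on false statements goes back at least to [19], and cryptography was used to obtain short certificates of unsatisfiability in [20]. The constant $1/(2r)$ comes from the theory of edit distance [15].

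## III. Axioms and Architectures

### A. Comparators and Axioms

Let $\Sigma$ be a finite set of answers with an involution $\sigma\mapsto\bar\sigma$. A *comparator* $G$ on a set $V$ assigns an answer $G(x,y)$ to each pair of distinct points, with $G(y,x)=\overline{G(x,y)}$. This is the symmetry guaranteed by the CmpNN. For $\Sigma=\{\succ,\prec\}$, a comparator is a tournament. Larger alphabets allow ties, similarities, or degrees of preference.

A Boolean circuit defines a comparator on $\{0,1\}^d$ through its outputs on lexicographically increasing pairs. Circuit sizes are taken to be at least $d$.

An *axiom system* is a finite list of *forbidden* comparators, each on at least two and at most $k$ points. We identify it with the class $\mathcal P$ of all comparators, finite or infinite, that contain no copy of a forbidden one.

We always assume that $\mathcal P$ has arbitrarily large finite members. By Ramsey's theorem, there is then an answer $\sigma_0$ such that answering $\sigma_0$ on all increasing pairs gives a member of $\mathcal P$. We call this the *default* comparator.

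### B. Architectures

An *architecture* is a family of Boolean circuits $U_{d,m}(\theta,x,y)$ of size polynomial in $d+m$. Each parameter string $\theta\in\{0,1\}^m$ defines a comparator $U_\theta$ on $\{0,1\}^d$.

- The architecture *enforces* $\mathcal P$ if $U_\theta\in\mathcal P$ for all $d$, $m$, and $\theta$.
- It is *complete* for $\mathcal P$ if, in addition, there is a polynomial $p$ such that every member of $\mathcal P$ computed by a circuit of size $s$ equals some $U_\theta$ with $|\theta|\le p(s)$.
- It *attains accuracy* $\alpha$ on a class of targets if there is a polynomial $p$ with the following property. For every target $G$ of size at most $s$, and every circuit of size at most $s$ that samples pairs of distinct objects, some $\theta$ with $|\theta|\le p(s)$ satisfies $\Pr[U_\theta(x,y)=G(x,y)]\ge\alpha$.

This model includes finite-precision networks of any depth. It also includes networks verified after training. In that case, $\theta$ contains a network and a proof, in any sound and efficiently checkable proof system, that the network obeys the axioms. The default comparator is used when the proof is invalid.

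### C. The Dichotomy

Let $F$ be a comparator on a finite set $I$, partitioned into a *kernel* $I_0$ and a remainder $J$. Let $M:J\times J\to\Sigma$ be any map. The *sunflower* $(F,I_0,M)$ is the comparator on $I_0\cup(\mathbb N\times J)$ defined by two rules.

1) Each *petal* $\{t\}\times J$ forms, with the kernel, a copy of $F$.
2) For $t<t'$, the answer on $((t,i),(t',j))$ is $M(i,j)$.

A subset of the sunflower is *thin* if it contains at most two points of each petal.

*Definition 1:* The sunflower is *Borromean* for $\mathcal P$ if $F$ is forbidden and every thin subset belongs to $\mathcal P$.

The existence of a Borromean sunflower is decidable. There are finitely many triples $(F,I_0,M)$, and it suffices to examine the first $k$ petals of each.

*Example 1:* For transitivity, let $F$ be the cyclic triangle, with empty kernel and $M$ constantly $\succ$. Every thin subset is linearly ordered, so the sunflower is Borromean. The same sunflower works for partial orders, weak orders, and interval orders. For equivalence relations, take a triple with exactly two answers "same," and let $M$ be "different." For the triangle inequality with distances in $\{1,2,3\}$, take the triple $(1,1,3)$ and $M=2$.

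*Example 2:* Consider weak orders with a bounded number of levels and an explicit tie answer, such as the three relevance grades used in [1]. If all thin subsets obey these axioms, then $M(i,i)$ is a tie. The thin set $\{(1,i),(1,j),(2,j)\}$ then forces $M(i,j)=F(i,j)$. Taking the indices of $J$ from different petals gives a thin copy of $F$. Hence, no sunflower is Borromean.

*Example 3:* Split graphs consist of a clique and an independent set with arbitrary edges between them. They are defined by three forbidden patterns. Take a finite thin set containing the kernel and, for each set of at most two indices, three petals restricted to those indices. If this set is split, all but at most one of the copies of each index lie on one side. Assigning the index to that side shows that $F$ is split. Again, no sunflower is Borromean.

Throughout, one-way functions are secure against circuits of polynomial size.

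*Theorem 1:* Let $\mathcal P$ be an axiom system.

(a) If $\mathcal P$ has no Borromean sunflower, it has a complete architecture. Each comparison uses $O_{\mathcal P}(d)$ calls to the circuit being represented.

(b) Suppose that $\mathcal P$ has a Borromean sunflower and that injective one-way functions exist. Then the following are equivalent:

1) $\mathcal P$ has a complete architecture;
2) some architecture enforcing $\mathcal P$ attains a constant accuracy greater than $1-1/\binom k2$ on the circuits in $\mathcal P$;
3) coNP ⊆ NP/poly.

## IV. Axioms That Can Be Built In

In this section, $\mathcal P$ has no Borromean sunflower. We show that the objects can be divided into a bounded number of classes, so that restricting each answer according to the two classes guarantees all the axioms. We then compute the classes efficiently.

### A. Safe Partitions

A *template* consists of a finite set $Q$ of colors and sets $A(a,b)\subseteq\Sigma$ with $A(b,a)=\overline{A(a,b)}$. A *coloring* of $G$ is a map $\pi:V\to Q$ such that
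$$G(x,y)\in A(\pi(x),\pi(y))\qquad\text{for all }x\ne y .$$
The template is *safe* if no forbidden comparator has a coloring. Every comparator colored by a safe template belongs to $\mathcal P$.

We say that $F$ can be *assembled* from sets $(B_i)_{i\in I}$ if, for all $i\ne j$, there are distinct $x\in B_i$ and $y\in B_j$ with $G(x,y)=F(i,j)$. The points may depend on the pair $(i,j)$.

A finite partition of $V$ defines a template whose colors are its classes and whose sets $A(a,b)$ contain the answers that occur between them. The partition is *safe* if this template is safe. Equivalently, no forbidden comparator can be assembled from its classes, with repetitions allowed.

*Lemma 1:* Let $\mathcal B$ be a Boolean algebra of subsets of $V$. Suppose that no finite partition into members of $\mathcal B$ is safe. Then there are a forbidden $F$ and ultrafilters $(p_i)_{i\in I}$ of $\mathcal B$ such that $F$ can be assembled from every choice of $B_i\in p_i$.

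*Proof:* Otherwise, for each forbidden $F$, every tuple of ultrafilters has a basic neighborhood $(B_i)$ from which $F$ cannot be assembled. The space of such tuples is compact, so finitely many of these neighborhoods cover it. Take the partition generated by all the sets involved, over all forbidden $F$. Every tuple of its classes is contained in one of the chosen tuples $(B_i)$, so the partition is safe. ■

Fix a coloring $\pi$ by a safe template. A color $a$ is *repeatable* if $A(a,a)\ne\emptyset$. Let $V_0$ be the set of points whose colors are not repeatable, so that $|V_0|\le|Q|$. A nonempty set is *plain* if it avoids $V_0$ and $G(v,\cdot)$ is constant on it for each $v\in V_0$. Two sets of colors $S,S'$ *blend* if
$$\bigcap_{a\in S,\;b\in S'}A(a,b)\ne\emptyset. \tag{1}$$

*Lemma 2:* Let $F$ be forbidden, and let each $B_i$ be either plain or a single point of $V_0$. Suppose that $\pi(B_i)$ and $\pi(B_j)$ blend whenever both sets are plain, including when $i=j$. Then $F$ cannot be assembled from $(B_i)$.

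*Proof:* Suppose that it can. Let $J$ index the plain sets, let $I_0=I\setminus J$, and choose $M(i,j)$ in the intersection (1) for $\pi(B_i)$ and $\pi(B_j)$.

We color an arbitrary thin subset of $(F,I_0,M)$. A kernel point $i$ receives the color of the point in $B_i$. Two points $(t,i),(t,j)$ of one petal receive the colors of a pair in $B_i\times B_j$ with answer $F(i,j)$. A point $(t,i)$ that is alone in its petal receives any color in $\pi(B_i)$.

Answers inside the kernel or a petal are allowed by construction. Answers between petals are allowed by the choice of $M$. If $B_i=\{v\}\subseteq V_0$ and $B_j$ is plain, then $G(v,\cdot)=F(i,j)$ throughout $B_j$, so this answer is allowed for every color in $\pi(B_j)$.

Thus, every thin subset is in $\mathcal P$, and the sunflower is Borromean, a contradiction. ■

### B. A Bounded Number of Classes

*Lemma 3:* Every $G\in\mathcal P$, even an infinite one, has a finite safe partition.

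*Proof:* Otherwise, apply Lemma 1 to the algebra of all subsets. Let $I_0$ index the principal ultrafilters, with $p_i$ concentrated at $v_i$, and let $J=I\setminus I_0$.

For $j\in J$, let $G(x,p_j)$ be the answer $\sigma$ for which $\{y\neq x:G(x,y)=\sigma\}\in p_j$. For $i,j\in J$, define $M(i,j)$ by
$$\{x:G(x,p_j)=M(i,j)\}\in p_i .$$
The assembly property shows that the $v_i$ are distinct, that they form a copy of the kernel of $F$, and that $G(v_i,p_j)=F(i,j)$.

We embed any finite thin subset of $(F,I_0,M)$ in $G$, starting with the kernel and taking the petals in increasing order. At each step, let $B_i$ be the set of unused points $x$ such that
$$G(u,x)=G(u,p_i)\ \text{ for all used }u,\qquad G(x,p_j)=M(i,j)\ \text{ for all }j\in J .$$
This set belongs to $p_i$. For a petal with indices $i,j$, choose a pair in $B_i\times B_j$ with answer $F(i,j)$. For a petal with one index $i$, choose any point of $B_i$. The displayed conditions give the required answers toward the kernel and between petals.

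Since $G\in\mathcal P$, the sunflower is Borromean, a contradiction. ■

A uniform bound does not follow from compactness alone, because a comparator can have colorings on all small subsets without having a global one. The next proof overcomes this difficulty. It uses two standard facts about nonprincipal ultraproducts over $\mathbb N$ [21]. First-order statements transfer between the factors and the ultraproduct. Moreover, a countable family of internal sets with the finite intersection property has a common point. Here, an internal set is an ultraproduct of subsets of the factors.

*Lemma 4:* There is a constant $c$ such that every finite member of $\mathcal P$ has a safe partition with at most $c$ classes.

*Proof:* Suppose that, for each $m$, some finite $G_m\in\mathcal P$ has no safe partition with at most $m$ classes. Let $G$ be their ultraproduct. By transfer, $G\in\mathcal P$, and no finite partition into internal sets is safe. Lemma 1 gives a forbidden $F$ and ultrafilters $p_i$ of internal sets.

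By Lemma 3, $G$ has a coloring $\pi_0$ by a safe template, although its classes need not be internal. Let $V_0$ be the set of points to which $\pi_0$ gives nonrepeatable colors. Call a coloring by this template *admissible* if it agrees with $\pi_0$ on $V_0$ and uses repeatable colors elsewhere. Define
$$L_i(\pi)=\bigcap_{B\in p_i}\pi(B).$$
Choose an admissible $\pi$ that minimizes $\sum_i|L_i(\pi)|$, and write $L_i=L_i(\pi)$. Since there are finitely many colors, some $B_i\in p_i$ has $\pi(B_i)=L_i$. By shrinking $B_i$, we may assume that it is plain or a single point of $V_0$.

Let $\Pi$ be the set of admissible colorings $\pi'$ with $\pi'(B_h)\subseteq L_h$ for all $h\in I$. Minimality gives
$$L_h(\pi')=L_h\qquad\text{for all }\pi'\in\Pi,\ h\in I. \tag{2}$$

Fix plain sets $B_i$ and $B_j$. For $a\in L_i$ and $\ell\ge1$, let $D_{a,\ell}$ consist of the points $x\in B_i$ with the following property: every set of at most $\ell$ points containing $x$ has a coloring that obeys the restrictions defining $\Pi$ and gives $x$ the color $a$.

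The set $D_{a,\ell}$ is internal, since its definition is first-order with internal parameters. It contains all the points of $B_i$ that $\pi$ colors $a$. Hence, it meets every member of $p_i$, and so it belongs to $p_i$. Consequently, some point $x$ lies in all the sets $D_{a,\ell}$. By compactness of $Q^V$, for each $a\in L_i$ there is $\pi_a\in\Pi$ with $\pi_a(x)=a$.

If $p_j$ is concentrated at $x$, then $x\in B_j$ and $L_i=L_j$ is a single repeatable color. These sets blend. Otherwise, for some answer $\sigma$,
$$B'=\{y\in B_j\setminus\{x\}:G(x,y)=\sigma\}\in p_j .$$
By (2), every $b\in L_j$ occurs in $\pi_a(B')$. Therefore, $\sigma\in A(a,b)$ for all $a\in L_i$ and $b\in L_j$, and the sets blend again.

Lemma 2 now says that $F$ cannot be assembled from $(B_i)$. This contradicts the choice of the ultrafilters. ■

### C. The Architecture

The partition of Lemma 4 may be hard to compute. We replace it by one that is determined by comparisons with a few fixed objects, called *anchors*.

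*Lemma 5:* Let $G\in\mathcal P$ be computed on $\{0,1\}^d$ by a circuit of size $s$. Then $G$ has a safe partition into $O_{\mathcal P}(1)$ classes such that the class of an object is computed from $O_{\mathcal P}(d)$ comparisons with anchors, by a circuit of size $O_{\mathcal P}(ds)$.

*Proof:* Take a coloring $\pi$ by a safe template with at most $c$ colors. For each $x\notin V_0$, we maintain a list $L(x)$ that contains $\pi(x)$. Initially, it consists of all the repeatable colors.

Suppose that two lists in use, $S$ and $S'$, do not blend. They may be equal. Let $X$ and $X'$ be the sets of objects that have these lists. We show how to remove one color from the list of every object in $X$, or from the list of every object in $X'$.

For each answer $\sigma$, choose $(a_\sigma,b_\sigma)\in S\times S'$ with $\sigma\notin A(a_\sigma,b_\sigma)$. Say that $y\in X'$ *settles* $x\in X$ if
$$x=y\qquad\text{or}\qquad\pi(y)=b_{G(x,y)} .$$
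If the anchor $y$ and its color are stored, this condition can be tested with one comparison. When it holds with $x\neq y$, we have $\pi(x)\ne a_{G(x,y)}$, so that color can be removed. When $x=y$, the color of $x$ is stored. Moreover, $S=S'$ has at least two elements, since a repeatable color blends with itself. Again, a color can be removed.

Repeatedly select an anchor that settles at least a fraction $1/(4c)$ of the objects of $X$ not yet settled. This stops after $O(cd)$ steps. If every object is settled, all the lists in $X$ can be shortened.

Otherwise, every $y\in X'$ settles less than a fraction $1/(4c)$ of the remaining objects. By Hoeffding's inequality and a union bound, there is a multiset of $m=O(c^2d)$ remaining objects of which each $y\in X'$ settles fewer than $m/(2c)$. Use these as anchors. Given $y\in X'$, let each anchor $x\ne y$ vote for $b_{G(x,y)}$. More than $m/2$ votes are cast, so the most popular color gets more than $m/(2c)$. The color $\pi(y)$ gets fewer. Thus, the most popular color can be removed from $L(y)$.

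Each round replaces one list in use by at most $c$ lists with one element fewer. The sum of $(c+1)^{|S|}$ over the distinct lists $S$ in use therefore decreases. After at most $(c+1)^c$ rounds, all the lists in use blend with themselves and with each other.

Finally, put each point of $V_0$ in its own class. Classify the other objects by their lists and their answers toward $V_0$. This partition is safe by Lemma 2, and the size bounds follow from the construction. ■

*Proof of Theorem 1(a):* The parameters describe four things:

- a template with $A(a,b)\neq\emptyset$ for $a\neq b$;
- one distinct object for each nonrepeatable color;
- a circuit that colors all other objects, whose output is always read as a repeatable color;
- an unconstrained comparator circuit $C$.

The architecture checks that the description is well formed and that the template is safe. This takes polynomial time because the forbidden list is fixed. If a check fails, it uses the default comparator.

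Otherwise, on an increasing pair $x,y$, it computes their colors $a,b$. It returns $C(x,y)$ if this answer is in $A(a,b)$, and the first element of $A(a,b)$ if it is not. The result is always colored by a safe template, so it belongs to $\mathcal P$. If $C\in\mathcal P$, the partition of Lemma 5 gives parameters for which no answer is changed. ■

## V. Axioms That Cannot Be Built In

We associate a learning task with each Boolean circuit $\varphi$. If $\varphi$ is unsatisfiable, a small comparator in $\mathcal P$ solves the task. If $\varphi$ is satisfiable, the examples are indistinguishable from pairs drawn from a forbidden configuration, so no small comparator in $\mathcal P$ solves it. Good parameters therefore certify unsatisfiability.

### A. Objects That Exist Two at a Time

Let $n$ be the size of $\varphi$. Two distributions are *indistinguishable* if circuits of any fixed polynomial size distinguish them with advantage $n^{-\omega(1)}$, uniformly over the instances.

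*Lemma 6:* Assume that injective one-way functions exist, and fix a finite set $J$. There is a polynomial-time test that, given $\varphi$, declares a string $\xi$ to be a valid or invalid *share* for an index $i\in J$ and a *header* $z$. Headers and shares have fixed polynomial lengths, and the following properties hold.

1) Each $(z,i)$ has at most one valid share.
2) If $\varphi$ is unsatisfiable, then for each $z$ at most two indices have valid shares.
3) Given any $\varphi$ and $E\subseteq J$ with $|E|\le2$, an efficient *simulator* samples a header and valid shares for the indices in $E$.
4) Given a satisfying assignment, an efficient *dealer* samples a header and valid shares for all of $J$. For each such $E$, the header and the shares in $E$ are indistinguishable from the output of the simulator.

*Proof:* Let $f$ be injective and one-way. Commit to a bit $b$ by publishing $(f(u),v,b\oplus\langle u,v\rangle)$ for random $u,v\in\{0,1\}^n$. Each commitment has at most one opening $(b,u)$. By the Goldreich–Levin theorem [22], commitments to $0$ and $1$ are indistinguishable.

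*Two shares.* We use Blum's protocol [17], with extra commitments to make the responses unique. Reduce a circuit $\psi$ to a directed Hamiltonicity instance $H$ whose number of vertices depends only on the size of $\psi$. A satisfying assignment efficiently yields a Hamiltonian cycle.

The dealer chooses a random permutation $\rho$. The header commits to $\rho$, to the adjacency matrix of $\rho(H)$, and to the successor table of the permuted cycle. Share $0$ opens the permutation and the matrix, which must agree with $H$. Share $1$ opens the table, which must describe a Hamiltonian cycle, and the corresponding matrix entries, which must be ones. Each share is unique. If both exist, $\psi$ is satisfiable.

Either share alone can be simulated, and is then valid, for any $\psi$. For share $0$, commit to $\rho$, to $\rho(H)$, and to a dummy table. For share $1$, commit to a dummy permutation, the all-ones matrix, and a uniformly random cycle. When $\psi$ is satisfiable, the opened values have the dealer's distribution. Only unopened commitments differ, so the simulation is indistinguishable from the dealer's output.

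*Three shares.* Apply this construction to $\varphi$, obtaining a header $a$ and shares $\eta_0,\eta_1$. Let $\psi_a$ be the circuit that tests a proposed share $1$ for $a$. Apply the construction again to $\psi_a$, with satisfying assignment $\eta_1$, obtaining $a',\eta'_0,\eta'_1$.

The new header is $(a,a')$, and the three shares are $\eta_0,\eta'_0,\eta'_1$. They are unique. If all three exist, then $\psi_a$ is satisfiable, so both shares of $a$ exist and $\varphi$ is satisfiable.

To simulate $(\eta'_0,\eta'_1)$, simulate $(a,\eta_1)$ and run the second dealer. This is an efficient transformation of a simulated share, so indistinguishability is preserved.

To simulate $(\eta_0,\eta'_b)$, simulate $(a,\eta_0)$ and then simulate $(a',\eta'_b)$ for $\psi_a$. To compare this with the real distribution, first replace the second dealer by its simulator. This is undetectable because $\psi_a$ is satisfiable for a real header $a$. The result is an efficient transformation of $(a,\eta_0)$, which can now be replaced by its simulation.

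*Any number of shares.* Run an independent three-share construction for each triple of indices in $J$. Concatenate the headers, and give each index its shares from all the triples that contain it. Properties 1 and 2 follow at once. The set $E$ meets each triple in at most two indices, so the triples can be simulated independently. Replacing them one at a time proves property 4. ■

### B. Parameters as Certificates

For a comparator $F$ on $I$, let $\alpha(F)$ be the largest fraction of the pairs of $I$ on which a member of $\mathcal P$ on the same set agrees with $F$.

*Lemma 7:* Assume that injective one-way functions exist. Let $(F,I_0,M)$ be a sunflower with $J\neq\emptyset$ whose thin subsets belong to $\mathcal P$. If an architecture enforcing $\mathcal P$ attains accuracy $\alpha>\alpha(F)$ on the circuits in $\mathcal P$, then coNP ⊆ NP/poly.

*Proof:* Given $\varphi$, encode the triples $(z,i,\xi)$ as strings of length $d=\mathrm{poly}(n)$, and reserve further strings for the kernel. We map $\{0,1\}^d$ into the sunflower as follows.

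- Reserved strings go to the kernel.
- A triple with a valid share goes to index $i$ of a petal named $(0,z)$.
- Every other string $x$ goes to a fixed index of a petal named $(1,x)$.

Petal names are ordered lexicographically. The map is injective by property 1, so it induces a comparator $G_\varphi$ of polynomial size. If $\varphi$ is unsatisfiable, the image is thin by property 2, and $G_\varphi\in\mathcal P$.

The sampler chooses distinct $i,j\in I$ uniformly, up to a rounding error $2^{-n}$. It runs the simulator for $\{i,j\}\cap J$ and outputs the corresponding objects $x_i,x_j$, using the reserved strings for kernel indices. By property 3, $G_\varphi(x_i,x_j)=F(i,j)$. Put
$$q(\varphi,\theta)=\Pr[U_\theta(x_i,x_j)=F(i,j)] .$$
If $\varphi$ is unsatisfiable, some $\theta$ within a fixed polynomial length bound has $q(\varphi,\theta)\ge\alpha$.

Suppose that $\varphi$ is satisfiable, and fix any $\theta$ within this bound. Since $U_\theta$ has polynomial size, replacing the simulator by the dealer changes $q$ by $o(1)$. The dealer produces distinct objects $(x_i)_{i\in I}$ independently of the chosen pair of indices. The restriction of $U_\theta$ to these objects belongs to $\mathcal P$. Hence,
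$$q(\varphi,\theta)\le\alpha(F)+o(1),$$
uniformly in $\varphi$ and $\theta$.

For each $n$, there are $2^{\mathrm{poly}(n)}$ pairs $(\varphi,\theta)$. By Hoeffding's inequality, one list of polynomially many random strings estimates all the values $q(\varphi,\theta)$ within $(\alpha-\alpha(F))/4$. With this list and the circuits $U_{d,m}$ as advice, a verifier guesses $\theta$ and accepts if its estimate exceeds $(\alpha+\alpha(F))/2$. For large $n$, it accepts exactly the unsatisfiable circuits. ■

*Proof of Theorem 1(b):* Statement 1 clearly implies statement 2. A forbidden $F$ has $\alpha(F)\le1-1/\binom k2$, so statement 2 implies statement 3 by Lemma 7.

Assume statement 3. Membership of a circuit in $\mathcal P$ is a coNP property, since a violation involves at most $k$ objects. It therefore has certificates of polynomial length that circuits of polynomial size can check. Let $\theta$ contain a comparator circuit and such a certificate, and use the default comparator when the check fails. This architecture is complete. ■

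### C. The Cost of Transitivity

Let now $\Sigma=\{\succ,\prec\}$, and suppose that at least one tournament is forbidden. The default comparator is a linear order, so $\mathcal P$ contains all transitive tournaments. Taking an empty kernel and $M$ constantly $\succ$ shows that every such system has a Borromean sunflower.

Let $r$ be the largest integer such that every tournament whose vertices split into $r$ transitive sets belongs to $\mathcal P$. Then $1\le r<\infty$. Transitivity has $r=1$, while forbidding only the seven-vertex Paley tournament gives $r=2$.

The following estimate belongs to the theory of edit distance [15]. We include its proof for completeness.

*Lemma 8:* For every $\varepsilon>0$ and all sufficiently large $K$, some tournament $R$ on $K$ points has $\alpha(R)\le1-1/(2r)+\varepsilon$.

*Proof:* Choose a finite tournament $H\notin\mathcal P$ that splits into $r+1$ transitive sets, and put $t=2^{|H|}$. A random choice gives a tournament $R$ in which the number of arcs from $X$ to $Y$ is within $K^{3/2}$ of $|X||Y|/2$, for all disjoint $X,Y$.

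Let $T\in\mathcal P$ have the same vertices. Fix a small $\delta>0$ and a much smaller $\gamma>0$. The directed regularity lemma [23] gives an equipartition of $T$ into $m$ clusters, with $1/\gamma\le m\le m_0(\gamma)$, in which all but $\gamma m^2$ pairs are $\gamma$-regular. Call a pair of clusters *mixed* if both directions have density at least $\delta$.

Suppose that more than a fraction $1-1/r+\delta$ of the pairs are mixed. By supersaturation [24], they contain $\Omega_{\delta,r,t}(m^{t(r+1)})$ complete $(r+1)$-partite graphs with $t$ clusters per part. For small $\gamma$, one of these spans no irregular pair. Orient the pairs inside each part by majority. Each part then contains a transitive set of $|H|$ clusters. The embedding lemma for regular pairs gives a copy of $H$ in $T$, a contradiction.

Thus, at least a fraction $1/r-\delta$ of the pairs are not mixed. On each of them, $T$ and $R$ differ in at least a fraction $1/2-\delta-o(1)$ of the arcs. The claim follows for small $\delta$ and $\gamma$. ■

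A CmpNN prefers $x$ to $y$ when its outputs satisfy $N_\succ(x,y)>N_\prec(x,y)$. Its size is the bit length of its description.

*Theorem 2:* Some architecture enforcing $\mathcal P$ attains accuracy $1-1/(2r)$ on all comparator circuits. If injective one-way functions exist and coNP ⊄ NP/poly, no architecture enforcing $\mathcal P$ attains a larger constant accuracy. This holds even when the targets are CmpNNs with one hidden layer that define a strict linear order on all of $\{0,1\}^d$.

*Proof:* For the first claim, let the parameters describe a map from objects to $r$ classes, a comparator circuit, and one bit. Use the circuit between different classes. Within a class, use the lexicographic order or its reverse, according to the bit. The result always splits into $r$ transitive sets.

For any distribution of pairs, universal hashing [25] gives a map of polynomial size that puts the two objects in the same class with probability at most $1/r$. One value of the bit is correct on at least half of this probability mass. The error is at most $1/(2r)$.

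For the second claim, take $R$ from Lemma 8, with $K$ a power of two. We follow Lemma 7 with $F=R$ and an empty kernel. It suffices to construct, for unsatisfiable $\varphi$, a transitive CmpNN of polynomial size that agrees with $R$ on the sampled pairs.

Write an object as $x=(z,i,\xi,g)$, where $i\in\{0,\dots,K-1\}$. In sampled objects, $g$ lists the gate values of the validity test. Appending these values preserves indistinguishability. Take the usual formula, with $m$ clauses of at most three literals, which states that the gate values are correct and that the test accepts. Let $v(x)$ count its violated clauses. Writing $\operatorname{int}$ for the value of a binary string, define
$$u(x)=2^{|z|}\bigl(K(m+1)\,v(x)+v(x)\,i(x)\bigr)+\operatorname{int}(z).$$

The value $u(x)$ determines $v(x)$, $v(x)i(x)$, and $z$. It follows that each level set of $u$ contains at most two indices. Indeed, if $v>0$, the index is determined. If $v=0$, all the objects in the level set carry valid shares for one header, and property 2 applies.

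Encode $R(i,j)$ as $+1$ for $\succ$ and $-1$ for $\prec$, with $R(i,i)=0$. Put
$$\Delta(x,y)=2^{d+2}\bigl(u(x)-u(y)\bigr)+2^dR(i(x),i(y))+\operatorname{int}(x)-\operatorname{int}(y). \tag{3}$$
The sign of $\Delta$ compares objects first by $u$, then by $R$, and then by their binary values. Since $R$ is applied to at most two indices in each level set, this is a strict linear order. Sampled pairs have $v=0$ and a common header, so they are ordered by $R$.

Expression (3) is an integer combination of polynomially many conjunctions of input literals, and its coefficients have polynomial bit length. Each conjunction is computed by one threshold or ReLU neuron. Logistic neurons also suffice: weights of polynomial bit length make the total error less than $1/2$, while $|\Delta(x,y)|\ge1$ for $x\ne y$. Adding the dual of each neuron, as in [1], gives a CmpNN with outputs $\Delta(x,y)$ and $\Delta(y,x)$, up to that error.

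The proof of Lemma 7 now excludes every accuracy above $1-1/(2r)+\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows. ■

Theorem 2 also applies to models that rank whole lists. Suppose that such a model guarantees that the relative order of two objects does not depend on the rest of the list. Its behavior on two-element lists is then a transitive comparator for every choice of parameters, and the bound $1/2$ applies. A ranker that combines an unconstrained comparator with sorting, as SortNet [1] does, gives up this guarantee and can represent every target in the theorem exactly.

## VI. Conclusion

We have characterized, under standard assumptions, the finite systems of pairwise axioms that can be built into an architecture at polynomial cost. Whenever this is possible, one design suffices: classify each object by comparisons with anchors, and restrict each answer according to the two classes. For strict preferences, no nontrivial axiom of this kind can be added to the symmetry of the CmpNN without loss. Guaranteeing transitivity can cost the entire advantage over random guessing.

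These results concern representation with discrete features. The hard tasks are cryptographic constructions, and they do not predict the loss on a particular benchmark. The constant in Theorem 1(a) comes from a compactness argument, and we give no explicit bound for it. It remains to weaken the cryptographic assumption, to learn the anchors from examples, and to extend the dichotomy to predictors that examine three or more objects at once.
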